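# Sharp Dimension Dependence of the Sublinear Rate of GRock

Claude

*Autonomous unpublished manuscript*

***Abstract*—GRock is a parallel greedy coordinate descent method for ℓ₁-regularized smooth convex problems. Peng, Yan and Yin proved that it converges at the rate $O(1/k)$ when a block spectral radius $\rho_P$ is less than 2. Their constant contains a term of order $\lambda^2n^2/P$, where $n$ is the dimension, $P$ the number of parallel updates and $\lambda$ the regularization weight. For the same algorithm, with equal blocks, unit smoothness constant and $\rho_P$ bounded away from 2, we show that accuracy $\varepsilon$ takes**

$$O\!\left(\frac nP\cdot\frac{C^2+\sqrt n\,\lambda C}{\varepsilon}+\frac{n^2}{P}\log\Big(1+\frac{\lambda^2}{\varepsilon}\Big)\right)$$

**iterations after the first, where $C$ bounds the distance from the iterates to a solution. The first term is optimal for every $P$. It is attained on LASSO problems, and from the starting point zero when $\lambda\sqrt P\le C/140$. For $P=1$, the second term is also necessary up to logarithms if the loss, the starting point and the resolution of ties are arbitrary.**

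***Keywords*—sparse optimization, LASSO, greedy coordinate descent, GRock, iteration complexity, lower bounds**

## I. Introduction

Large sparse regression and classification problems are often solved by changing a few coordinates at a time. Greedy selection suits these problems because it spends little work on coordinates that should stay at zero. The GRock method of Peng, Yan and Yin [1] makes this selection in parallel: each block proposes its longest proximal coordinate step, and the $P$ longest proposals are applied together. Their convergence bound is quadratic in the dimension. This paper determines how much of that dependence is real.

We give two results. The first is an upper bound in which the term $\lambda^2n^2/(P\varepsilon)$ of [1] becomes logarithmic in $1/\varepsilon$, and the coefficient of $1/\varepsilon$ grows like $n^{3/2}$ instead of $n^2$. Up to an absolute constant, this bound is never worse than that of [1]. The second is a pair of lower bounds. One matches the coefficient of $1/\varepsilon$ in all of $n$, $P$, $\lambda$ and $C$. The other shows that the serial method can need an initial phase of nearly $n^2$ iterations.

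The serial form of GRock's selection is the Gauss–Southwell-r rule, studied by Tseng and Yun [2]. Hong, Wang, Razaviyayn and Luo [3] obtained an $O(1/k)$ rate for it, with a constant that is again quadratic in the Lipschitz constant of the regularizer. Nutini et al. [4] showed that one step of this rule can make less progress than a random step. Our analysis therefore works with the entire remaining trajectory.

Another line of work measures distance in a norm adapted to the selection rule [4], [5], an idea that we borrow. Karimireddy, Koloskova, Stich and Jaggi [6] used it to obtain dimension-free rates for a serial method that selects the steepest subgradient and truncates steps at zero. They also state such a rate for the longest-step rule, crediting an earlier version to [7]. Our LASSO example contradicts that statement, but does not concern their steepest-subgradient result. Randomized parallel methods [8], [9] are analyzed in expectation, and those analyses do not cover GRock's selection.

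## II. Problem formulation and GRock

We consider

$$\min_{x\in\mathbb R^n}F(x)=\lambda\|x\|_1+f(x),\qquad f(x)=L(Ax,b),\tag{1}$$

with $\lambda>0$, a solution $x^*$, and optimal value $F^*$. As in [1], $f$ is convex and differentiable, the columns of $A$ have unit 2-norm, and

$$f(x+z)\le f(x)+\nabla f(x)^Tz+\frac\beta2\|Az\|_2^2\quad\text{for all }x,z.\tag{2}$$

Dividing $F$ by $\beta$, we assume $\beta=1$. For general $\beta$, replace $\lambda$ and $\varepsilon$ below by $\lambda/\beta$ and $\varepsilon/\beta$. With $g=\nabla f(x)$, the step proposed by coordinate $i$ is

$$d_i=\operatorname{sign}(x_i-g_i)\max\{|x_i-g_i|-\lambda,0\}-x_i.\tag{3}$$

The coordinates are partitioned into $N\ge P$ blocks.

> **Algorithm 1** GRock [1]
>
> 1. Choose $x^0$ (in [1], $x^0=0$).
> 2. For $k=0,1,\dots$, compute $d^k$ at $x^k$ by (3).
> 3. In each block, find a coordinate with the largest $|d_i^k|$. Let $S_k$ consist of the best $P$ of these coordinates.
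> 4. Add $d_i^k$ to $x_i^k$ for each $i\in S_k$, giving $x^{k+1}$.

Ties may be resolved arbitrarily. Call a set $S$ *admissible* if it has $P$ indices, all in different blocks. The block spectral radius and the norm associated with the selection are

$$\rho_P=\max_{S\text{ admissible}}\rho(A_S^TA_S),\qquad \|v\|_{[P]}=\max_{S\text{ admissible}}\|v_S\|_2 .$$

The step length is $\ell_k:=\|x^{k+1}-x^k\|_2=\|d^k\|_{[P]}$. Our bounds use any numbers $D$ and $\nu$ such that, for all $k$,

$$\|x^k-x^*\|_{[P]}^*\le D,\qquad \sum_{i\notin S_k,\ x_i^k\ne0}|d_i^k|\le\nu\ell_k,\tag{4}$$

where $\|\cdot\|^*_{[P]}$ is the dual norm. There are two useful choices.

**a. Arbitrary blocks.** Since $\|v\|_\infty\le\|v\|_{[P]}$, we can take $D=\sup_k\|x^k-x^*\|_1$ and let $\nu$ be the largest number of nonzeros in an iterate.

**b. Equal blocks.** If $\|x^k-x^*\|_2\le C$ for all $k$, we can take

$$D=\sqrt{n/P}\;C,\qquad \nu=(n-P)/\sqrt P.\tag{5}$$

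Indeed, the greedy set $S$ of a vector $v$ satisfies $\|v\|_t^t\le(n/P)\|v_S\|_t^t$ for $t=1,2$. The case $t=2$ gives $D$ by duality. The case $t=1$, together with $\|v_S\|_1\le\sqrt P\|v_S\|_2$, gives $\nu$.

Theorem IV.2 of [1] states that, if $\rho_P<2$,

$$F(x^k)-F^*\le\frac{2\big(C(2\rho_n+\sqrt{n/P})+2\lambda(n-P)/\sqrt P\big)^2}{(2-\rho_P)\,k},\tag{6}$$

where $\rho_n=\rho(A^TA)$. The main text of [1] does not define $C$, and we read it as in case b. The factors in (6) are those of equal blocks, so we make the comparison in that case. Some balance is needed for any gain from $P$, because GRock is serial when one block holds all the relevant coordinates.

## III. Convergence of GRock

Let $p=-g-d$. By (3), $p_i$ is the projection of $x_i-g_i$ onto $[-\lambda,\lambda]$. Define

$$B_i=\lambda|x_i|-p_ix_i\in[0,\,2\lambda|x_i|].$$

If $B_i>0$, the proposed step ends at zero or crosses it. Hence

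$$B_i>0\quad\Longrightarrow\quad 0<|x_i|\le|d_i|.\tag{7}$$

A tiny entry that should be zero proposes a short step, so GRock may ignore it for a long time. The quantity $B_i$ measures the error held by such an entry. The first lemma adds this quantity to the descent lemma of [1].

**Lemma III.1.** *Under (2) and (4), if $\rho_P<2$, then*

$$F(x^k)-F(x^{k+1})\ge\frac{2-\rho_P}{2}\ell_k^2+\sum_{i\in S_k}B_i^k,\tag{8}$$

$$F(x^{k+1})-F^*\le(D+2\lambda\nu)\,\ell_k.\tag{9}$$

Dropping the last sum in (8) gives a bound like (6). That argument allows all of the error in (9) to be spent slowly on squared step lengths. In fact, most of $B_i$ is removed at once when coordinate $i$ is finally selected, unless its gradient has changed substantially in the meantime. Bounding that change gives our main estimate.

**Lemma III.2.** *Under the same assumptions, for every $k$,*

$$\frac{2-\rho_P}{2}\sum_{j\ge k}\ell_j^2\le4D\ell_k+2\nu\ell_k\min\{\lambda,\ \nu\ell_k\}.$$

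Once the steps are short, $\nu$ thus enters only at second order. This leads to the following rate.

**Theorem III.3.** *Assume (2), (4) and $\rho_P<2$, with any partition and any starting point.*

*(i) For every $\delta>0$, the first $k$ with $\ell_k\le\delta$ satisfies*

$$k\le\frac{32}{2-\rho_P}\left[\frac D\delta+\nu^2\log_2\Big(1+\frac{\lambda}{2\nu\delta}\Big)\right].$$

*(ii) For every $\varepsilon>0$, we have $F(x^k)-F^*\le\varepsilon$ whenever*

$$k\ge1+\frac{32}{2-\rho_P}\left[\frac{D^2+3\lambda\nu D}{\varepsilon}+\nu^2\log_2\Big(1+\frac{\lambda^2}{\varepsilon}\Big)\right].\tag{10}$$

The logarithmic terms are read as zero when $\nu=0$. All proofs are in the supplementary material at the end of the paper.

### A. A final prox-linear step

The term $\lambda\nu D/\varepsilon$ comes from small entries that are still waiting to be updated. GRock has already computed all of $d^k$, so it can update them together when it stops.

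**Corollary III.4.** *Under the assumptions of Theorem III.3, let the blocks be equal and $0<\varepsilon\le D^2P/n^2$. Stop at the first $k$ with $\ell_k\le\varepsilon/(2D)$. Then $F(x^k+d^k)-F^*\le\varepsilon$, and*

$$k\le\frac{32}{2-\rho_P}\left[\frac{2D^2}{\varepsilon}+\nu^2\log_2\Big(1+\frac{\lambda D}{\nu\varepsilon}\Big)\right].$$

With $D$ chosen as in case a, the leading term has no explicit dependence on $n$ or $\lambda$.

## IV. Lower bounds

In this section and the next, $c>0$ denotes a sufficiently small absolute constant.

### A. Example: LASSO attains the leading term

**Theorem IV.1.** *Let $P\ge1$, let $n\ge14P$ be a multiple of $P$, and let $C,\lambda>0$.*

*(a) For every integer $k\ge n/P$, there are a LASSO problem with $N=P$ equal blocks and $\rho_P=1$, and a starting point, such that every run of GRock satisfies $\sup_j\|x^j-x^*\|_2\le C$ and*

$$F(x^k)-F^*\ge c\,\frac nP\cdot\frac{C^2+\sqrt n\,\lambda C}{k}.$$

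*(b) If also $k\ge(n/P)^2$ and $\lambda\sqrt P\le C/140$, the starting point can be $x^0=0$.*

The problem depends on $k$. One part of it keeps GRock busy, while another holds many tiny wrong entries. In (b), GRock creates those entries itself, by long steps that almost cancel.

*Remark.* For $P=1$ and large $n$, the construction in (b) gives an error of at least $c\sqrt n\,D_1^2/k$, where $D_1$ is the ℓ₁-diameter of $\{F\le F(0)\}$. No coordinate becomes negative in the first $k$ iterations, so the truncation used in [6] has no effect. The $O(D_1^2/k)$ bound of [6, Theorem 3] therefore does not hold for the longest-step rule.

### B. Example: a long initial phase

**Theorem IV.2.** *Let $P=1$, $\lambda>0$, and let $n$ be sufficiently large. There are a problem (1) satisfying (2), a starting point, and a way of resolving ties such that $\{F\le F(x^0)\}$ has ℓ₁-diameter at most $\lambda/c$ and*

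$$F(x^k)-F^*\ge\lambda^2/5\qquad\text{for all }k\le c\,n^2/\log n.$$

Here GRock sweeps back and forth through a constant fraction of the coordinates. Removing $O(\log n)$ small entries is enough to start each new sweep. Unlike Theorem IV.1, this example uses a general convex loss and depends on how ties are resolved.

## V. Complexity Analysis

Table I compares iteration counts for equal blocks. We omit absolute constants and the factor $1/(2-\rho_P)$.

TABLE I: iterations to reach accuracy $\varepsilon$

| Result | Iterations |
|---|---|
| Bound (6) of [1] | $\dfrac{(\rho_n^2+n/P)\,C^2}{\varepsilon}+\dfrac{(n-P)^2}{P}\cdot\dfrac{\lambda^2}{\varepsilon}$ |
| Theorem III.3 | $\dfrac nP\cdot\dfrac{C^2+\sqrt n\lambda C}{\varepsilon}+\dfrac{(n-P)^2}{P}\log\Big(1+\dfrac{\lambda^2}{\varepsilon}\Big)$ |
| Lower bound, for small $\varepsilon$ | $\dfrac nP\cdot\dfrac{C^2+\sqrt n\lambda C}{\varepsilon}$ |

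Since $2\lambda\nu D\le D^2+\lambda^2\nu^2$ and $\log(1+u)\le u$, the bound (10) with the values (5) implies (6) up to an absolute constant. When $P\le n/2$ and $\sqrt n\lambda\gg C$, it reduces the coefficient of $1/\varepsilon$ by a factor of order at least $\sqrt n\lambda/C$.

For the serial method, the results also locate the additive term.

**Corollary V.1.** *Let $P=1$, let $n$ be sufficiently large, and let $\lambda\le cD$ and $0<\varepsilon\le\lambda^2/6$. Let $T$ be the worst-case number of iterations needed for accuracy $\varepsilon$, over all losses, starting points and resolutions of ties with $\sup_k\|x^k-x^*\|_1\le D$. Then*

$$c\left(\frac{D^2+\lambda nD}{\varepsilon}+\frac{n^2}{\log n}\right)\le T\le\frac1c\left(\frac{D^2+\lambda nD}{\varepsilon}+n^2\log n\right).$$

## VI. Conclusion

For equal blocks, arbitrary starting points and $\rho_P$ bounded away from 2, the worst-case coefficient in GRock's $1/k$ rate has order $(n/P)(C^2+\sqrt n\lambda C)$. The same holds from zero when $\lambda\sqrt P\le C/140$. The quadratic dependence on $n$ is confined to a term that is logarithmic in the accuracy. We have not determined the best form of that term for large $P$, the best dependence on $2-\rho_P$, or the exact coefficient from zero for larger $\lambda$.

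## Supplementary Material

### A. Proof of Lemma III.1

Write $\Delta(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x)\ge0$. Evaluate $d,p,B$ at $x$. Since $g+p=-d$, every $y$ satisfies

$$F(x)-F(y)=d^T(y-x)-\Delta(y,x)+\sum_i\big[B_i-(\lambda|y_i|-p_iy_i)\big].\tag{11}$$

The $i$th bracket is at most $B_i$. It equals $0$ if $y_i=x_i$, and equals $B_i$ if $y_i=x_i+d_i$.

Take $x=x^k$ and $y=x^{k+1}$. By (2), $\Delta(y,x)\le\rho_P\ell_k^2/2$, which gives (8). Taking $y=x^*$ gives

$$F(x^k)-F^*\le D\ell_k+\sum_iB_i^k.\tag{12}$$

By (7) and (4), $\sum_{i\notin S_k}B_i^k\le2\lambda\nu\ell_k$. Subtracting (8) from (12) proves (9). ∎

### B. Proof of Lemma III.2

We use the standard inequality

$$\|\nabla f(y)-\nabla f(x)\|_\infty^2\le2\Delta(y,x).\tag{13}$$

To verify it, let $t=\nabla_if(y)-\nabla_if(x)$ and obtain $y'$ from $y$ by subtracting $t$ from coordinate $i$. Since the columns have unit norm, (2) gives $0\le\Delta(y',x)\le\Delta(y,x)-t^2/2$.

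Fix $k$, and put $\ell=\ell_k$ and $G=\sup_{j\ge k}\|g^j-g^k\|_\infty$. The iterates are bounded, so $G$ is finite. For $K>k$, let $U=S_k\cup\dots\cup S_{K-1}$. For $i\in U$, let $j(i)$ be the first iteration at or after $k$ that selects $i$. Summing (8) gives

$$F(x^k)-F(x^K)\ge\frac{2-\rho_P}2\sum_{j=k}^{K-1}\ell_j^2+\sum_{i\in U}B_i^{j(i)}.$$

Coordinates outside $U$ have not moved, so (11) gives

$$F(x^k)-F(x^K)\le2D\ell-\Delta(x^K,x^k)+\sum_{i\in U}B_i^k.$$

The difference $B_i^k-B_i^{j(i)}$ can be positive only if $i\notin S_k$ and $B_i^k>0$. For such $i$, we have $x_i^{j(i)}=x_i^k$ and, by (7), $0<|x_i^k|\le|d_i^k|$. Projection onto $[-\lambda,\lambda]$ is nonexpansive, so

$$B_i^k-B_i^{j(i)}=(p_i^{j(i)}-p_i^k)\,x_i^k\le|d_i^k|\min\{2\lambda,G\}.$$

Combining these estimates with (4) yields

$$\frac{2-\rho_P}2\sum_{j=k}^{K-1}\ell_j^2+\Delta(x^K,x^k)\le2D\ell+\nu\ell\min\{2\lambda,G\}.\tag{14}$$

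Apply (13) and take the supremum over $K$ to get $G^2/2\le2D\ell+\nu\ell G$. Therefore

$$\nu\ell G\le\nu^2\ell^2+G^2/4\le\nu^2\ell^2+D\ell+\nu\ell G/2,$$

that is, $\nu\ell G\le2\nu^2\ell^2+2D\ell$. Insert this in (14) and let $K\to\infty$. ∎

### C. Proofs of Theorem III.3 and Corollary III.4

As in [10], we find a short step by bounding a sum of squared steps. Let $\delta_i=2^i\delta$, and let $k_i$ be the first index with $\ell_{k_i}\le\delta_i$. These indices are finite by Lemma III.2, and are zero for large $i$.

Every $j$ with $k_{i+1}\le j<k_i$ has $\ell_j>\delta_i$, whereas $\ell_{k_{i+1}}\le2\delta_i$. Lemma III.2 at $k_{i+1}$ therefore gives

$$k_i-k_{i+1}\le\frac{16}{2-\rho_P}\left[\frac{D}{\delta_i}+\nu^2\min\{1,2^{-i}u\}\right],\qquad u=\frac{\lambda}{2\nu\delta}.$$

We claim that $\sum_{i\ge0}\min\{1,2^{-i}u\}\le2\log_2(1+u)$. If $u\le1$, the sum is $2u$, and $u\le\log_2(1+u)$. Otherwise write $u=2^Jw$ with an integer $J\ge0$ and $1\le w<2$. The sum is then

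$$J+1+w\le\log_2(4u)\le2\log_2(1+u).$$

Summing over $i$ proves (i).

For (ii), take $\delta=\varepsilon/(D+2\lambda\nu)$ and use (9) and the monotonicity of $F(x^k)$. Now $u=\lambda^2/\varepsilon+\lambda D/(2\nu\varepsilon)$, so

$$\nu^2\log_2(1+u)\le\nu^2\log_2(1+\lambda^2/\varepsilon)+\lambda\nu D/\varepsilon.$$

This gives (10).

For the corollary, use (11) with $y=x^k+d^k$ and subtract it from (12). By (2) and $\|Ad^k\|_2\le\|d^k\|_1\le n\ell_k/\sqrt P$,

$$F(x^k+d^k)-F^*\le D\ell_k+\frac{n^2\ell_k^2}{2P}\le\frac\varepsilon2+\frac\varepsilon8.$$

The iteration count follows from (i). ∎

### D. Proof of Theorem IV.1 and the remark

Both lower bounds use the following form of (3). Write $F=\varphi+2\lambda\|x^-\|_1$, where $\varphi(x)=f(x)+\lambda\mathbf 1^Tx$ and $x^\pm$ are the positive and negative parts of $x$. With $e=-\nabla\varphi(x)$,

$$d_i=\max\{e_i,-x_i\}\qquad\text{whenever }x_i+e_i\ge-2\lambda.\tag{15}$$

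**Reduction to one block.** Suppose that $Q$ is positive definite with unit diagonal. Then $\varphi=\frac12x^TQx-a^Tx$ comes from a LASSO problem, up to a constant: choose $A^TA=Q$ and $A^Tb=a+\lambda\mathbf 1$. In this case $e=a-Qx$. Multiplying $a$, $\lambda$ and $x^0$ by $\tau>0$ multiplies the iterates by $\tau$ and the errors by $\tau^2$.

Put

$$m=\lfloor n/(14P)\rfloor,\qquad \mu=m/(4k),\qquad \eta=\mu/4,$$

and rescale so that $C=35\sqrt{Pm}$. The condition on $\lambda$ in (b) becomes $\lambda\le\sqrt m/4$.

We use $P$ mutually orthogonal copies of one block. Then $\rho_P=1$, and each iteration makes one serial greedy step in each copy. Since $n\le28Pm$, it suffices to construct a block with at most $14m$ coordinates that has two properties:

- its squared distance to the solution never exceeds $1225m$;
- its error after $k$ steps is at least $m^2(1+\lambda)/(256k)$.

Spare coordinates have orthogonal columns and $a_i=-\lambda$, and stay at zero. The block itself has two mutually orthogonal parts.

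**The slow part.** Take $m$ independent pairs, started at zero, each with

$$Q=\begin{pmatrix}1&1-\mu\\1-\mu&1\end{pmatrix},\qquad a=\begin{pmatrix}1\\1\end{pmatrix}.$$

The two coordinates of a pair alternate and stay in $[0,1]$, and both have optimal value $1/(2-\mu)$. The successive step lengths are $1,\mu,\mu(1-\mu),\mu(1-\mu)^2,\dots$, and each step lowers $F$ by half its square. After $r$ updates of a pair, its next step is therefore at least $\mu(1-\mu)^r$, and its error is at least $\frac\mu4(1-\mu)^{2r}$.

During the first $k$ iterations, at least $m/2$ pairs receive $r\le2k/m$ updates. For these pairs, $(1-\mu)^r\ge1/2$. Thus a step longer than $\eta$ is available at every iteration up to $k$, and this part has error at least $m^2/(128k)$ at iteration $k$. Its squared distance to the solution is at most $2m$.

**Part (a).** Add $m$ orthogonal coordinates with $a_i=-\lambda$, started at $\eta$. Each has optimal value zero and proposes the step $-\eta$, so none is selected in the first $k$ iterations. They add at least $\lambda m\eta=\lambda m^2/(16k)$ to the error and at most $m$ to the squared distance. This proves (a).

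**Part (b): construction.** If $\lambda<1$, the slow part alone suffices. So let $1\le\lambda\le\sqrt m/4$. Since $k\ge196m^2$, we have $m\eta<0.001$. Set

$$\gamma=0.13,\qquad h=8\gamma+\eta,\qquad \vartheta=2\lambda/m\le\frac1{2\sqrt m}\le\frac18.$$

The second part has coordinates $u_1,\dots,u_{10m}$, $v_1,\dots,v_m$ and $w_1,\dots,w_m$. Call $u_{10i-9}$ the *trigger* of $v_i$, and call the eight coordinates $u_{10i-7},\dots,u_{10i}$ its *pullers*. The nonzero off-diagonal entries of $Q$ are as follows.

| Pair | Entry |
|---|---|
| $u_j,\ u_{j+1}$ | $-1/4$ |
| $v_i$ and its trigger | $-\gamma$ |
| $v_i$ and each of its pullers | $\gamma$ |
| $v_i,\ v_l$ for $i\ne l$ | $1/2$ |
| $v_i,\ w_l$ for all $i,l$ | $\vartheta$ |

The entry of $a$ is $1$ for $u_1$, is $3/4+\gamma h$ for every puller, and is $3/4$ for the other $u_j$. It is $h-\gamma+(i-1)\eta/2$ for $v_i$, and $1/2$ for every $w_i$.

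Let $V=\mathbf 1^Tv$ and $W=\mathbf 1^Tw$. The coupling between $u$ and $v$ has operator norm $3\gamma=0.39$, so

$$x^TQx\ge0.11(\|u\|_2^2+\|v\|_2^2)+\tfrac12V^2+2\vartheta VW+\|w\|_2^2\ge\tfrac1{10}\|x\|_2^2.$$

As $\|a\|_2^2\le12m$, the initial error of this part is at most $5\|a\|_2^2\le60m$. By descent and strong convexity, its squared distance to the solution never exceeds $1200m$. We now follow its updates, whose order is unaffected by steps in the slow part.

**Stage 1: creating the small entries.** We claim that there are $m$ rounds, and that round $i$ is

$$u_{10i-9}\to1,\quad v_i\to h,\quad u_{10i-8}\to1,\ \dots,\ u_{10i}\to1,\quad v_i\to\eta.$$

Along this sequence, $e=a-Qx$ has the following values.

- The first unused $u_j$ has $e=1$. The other unused $u_j$ have $e\in[0.75,0.89]$.
- A used $u_j$ has $e=u_{j+1}/4$, where $u_{10m+1}=0$. To this we add $\gamma v_i$ if it is the trigger of $v_i$, or $\gamma(h-v_i)$ if it is a puller of $v_i$. Hence $e\in[0,0.39]$.
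- In round $i$, the coordinate $v_i$ has $e=h-\gamma<1$ before its trigger moves, and $e=h>1$ just afterwards. Once $v_i=h$ and $r$ pullers have moved, it has $e=-r\gamma$.
- For $l>i$, $v_l$ has $e\in(0,0.92)$. For $l<i$, it has $e=-\frac12\sum_{l'>l}v_{l'}\in[-0.53,0]$, so $|d|\le\eta$.
- Every $w_l$ has $e=1/2-\vartheta V\in(0,1/2]$.

Since $7\gamma<1<8\gamma<h$, formula (15) shows that each listed update is the unique longest step in this part.

**Stage 2: making those entries costly.** Every $w_l$ now has $e=1/2-\vartheta m\eta\in[0.49,0.5]$, so each of them moves once before any $u_j$ or $v_i$ does. During these steps, the value of $e$ at every $v_i$ decreases from $[-0.001,0]$ into $[-\lambda-0.001,-0.98\lambda]$.

The slow part has only $m$ steps of length at least $0.49$. Hence both stages end by iteration $14m\le k$.

**Stage 3: waiting.** As long as $v$ is unchanged, $w$ does not move. Let $z_j$ be the change in $u_j$ since the end of Stage 2. An update sets $z_j$ to a number in $[0,0.39]$ plus a quarter of the sum of its neighbors' changes. By induction, $0\le z_j\le0.78$.

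The value of $e$ at $v_i$ thus changes by an amount in $[-0.82,0.11]$, and stays in $[-2\lambda,-0.87\lambda]$. By (15), $v_i$ proposes the step $-\eta$. The slow part offers a longer step, so $v=\eta\mathbf 1$ at iteration $k$.

Setting $v$ to zero at that point would lower $F$ by at least

$$0.87\lambda m\eta-\tfrac12(m\eta)^2\ge\frac{\lambda m^2}{32k}.$$

Adding the error of the slow part proves (b).

**The remark.** Take $P=1$ and $\lambda=\sqrt m/4\ge1$, and normalize $F(0)=0$. A slow pair with coordinate sum $s$ contributes at least

$$\tfrac38s^2-s+2\|x^-\|_1\ge\|x\|_1-\tfrac83$$

to $F$. The second part contributes at least $\sum_i(x_i^2/20-|x_i|)\ge\sum_i(|x_i|-20)$. A spare coordinate contributes at least $|x_i|$. Thus $F(x)\ge\|x\|_1-243m$ and $D_1\le486m$, whereas the error is at least $m^{5/2}/(128k)$. ∎

### E. Proof of Theorem IV.2

It suffices to treat $\lambda=n$. For general $\lambda$, replace $f(x)$ by $\tau^2f(x/\tau)$ and $x^0$ by $\tau x^0$, where $\tau=\lambda/n$.

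We use the interpolation theorem of [11]. Given finitely many triples $(z_t,r_t,\psi_t)$, there is a convex $\psi$ with 1-Lipschitz gradient, $\psi(z_t)=\psi_t$ and $\nabla\psi(z_t)=r_t$ if and only if

$$\psi_s-\psi_t-r_t^T(z_s-z_t)\ge\tfrac12\|r_s-r_t\|_2^2\quad\text{for all }s,t.$$

Let $M$ be the power of 2 in $(n/4,n/2]$, and put

$$\Lambda=2+\log_2M,\qquad\theta=1/(8\Lambda),\qquad q=32\Lambda,\qquad J=\lfloor n/(4q)\rfloor.$$

**The sweep.** For $1\le j\le M$ and $0\le t\le M$, let $\sigma_j=(-1)^j$ and

$$h_j(t)=\begin{cases}(t-j+1)_+,&j\text{ even},\\(j-t)_+,&j\text{ odd}.\end{cases}$$

Let $y^t\in\{0,1\}^M$ be the indicator of the support of $h(t)$. Passing from $y^{t-1}$ to $y^t$ adds $\sigma_t$ to coordinate $t$, so $\sigma^T(y^t-y^0)=t$.

Only coordinates that change from 1 to 0 contribute to $-h(t)^T(y^s-y^t)$. This quantity is the sum of the odd integers in $[1,|s-t|]$ if $t$ is even, and the sum of the even ones if $t$ is odd. Put $\chi_t=1$ for odd $t$ and $\chi_t=0$ for even $t$. Each of the four parity cases then gives

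$$\chi_t-\chi_s-4h(t)^T(y^s-y^t)\ge(s-t)^2.$$

Consequently, $H(t)=\theta^2(4h(t)-t\sigma)$ and $\Phi_t=-\theta^2(\chi_t+t^2/2)$ satisfy

$$\Phi_s-\Phi_t-H(t)^T(y^s-y^t)\ge\tfrac12\theta^2(s-t)^2.\tag{16}$$

**Interpolation.** We have

$$H_j(t)-H_j(t-1)=4\theta^2\sigma_j\big(\mathbf 1_{t\in I_j}-\tfrac14\big),$$

where $I_j=\{j,\dots,M\}$ for even $j$ and $I_j=\{1,\dots,j\}$ for odd $j$. We factor this matrix by the classical dyadic decomposition of Rademacher and Menshov.

Each $I_j$ is a disjoint union of at most $\Lambda-1$ dyadic intervals. Take the indicator vector of these intervals, append the entry $-1/4$, and multiply by $\sigma_j$ to obtain $\alpha_j$. Let $\omega_t$ be the indicator vector of the $\Lambda-1$ dyadic intervals containing $t$, with the entry $1$ appended. Then

$$\alpha_j^T\omega_t=\sigma_j\big(\mathbf 1_{t\in I_j}-\tfrac14\big),\qquad\|\alpha_j\|_2^2,\ \|\omega_t\|_2^2\le\Lambda.$$

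Let $A_0$ have columns $\alpha_j/(2\sqrt\Lambda)$, and let $r_t=8\theta^2\sqrt\Lambda\sum_{s=1}^t\omega_s$. Then $A_0^Tr_t=H(t)-H(0)$ and $\|r_s-r_t\|_2\le\theta|s-t|$. By (16), the interpolation theorem applies to $z_t=A_0y^t$ and $\psi_t=\Phi_t-H(0)^Ty^t$. The convex function

$$f_0(y)=\psi(A_0y)+H(0)^Ty$$

therefore satisfies $\nabla f_0(y^t)=H(t)$.

**The problem.** Write $x=(y,w,z)$. The vector $w$ consists of $2J$ groups of $q$ coordinates, and $z$ holds any remaining coordinates. Let $\zeta_i=-1$ on the odd-numbered groups and $\zeta_i=1$ on the even-numbered groups, and put $\xi(w)=-1+(2/q)\zeta^Tw$. Define

$$\varphi_0(x)=f_0(y)+\tfrac12\big(\theta\sigma^T(y-y^0)+\xi(w)/\theta\big)^2+n(\mathbf 1^Tw+\mathbf 1^Tz),$$

$$\varphi(x)=\varphi_0(x)+\tfrac18(\mathbf 1^Tx-n)_+^2,\qquad f(x)=\varphi(x)-n\mathbf 1^Tx.$$

Each of the three nonlinear terms is a convex function with 1-Lipschitz gradient, composed with a linear map. The maps are $(A_0,0,0)$, $(\theta\sigma^T,\zeta^T/2,0)$ and $\mathbf 1^T/2$. When they are stacked, every column has squared norm at most $1/2+\theta^2<1$. Append a positive diagonal matrix to make all column norms equal to 1. These extra rows also represent the linear part of $f$. Thus $f$ has the form (1) and satisfies (2).

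**The trajectory.** At a point $(y^t,w,0)$ with $|\xi(w)|\le1$ and all entries in $\{0,1\}$,

$$e_y=-4\theta^2h(t)-\xi(w)\sigma,\qquad e_w=-n\mathbf 1-\tfrac12\big(\theta t+\xi(w)/\theta\big)\zeta,\qquad e_z=-n\mathbf 1.$$

For large $n$, all entries of $e$ lie in $[-3n/2,1]$, and those of $e_w$ are at most $-1$. By (15), no step is longer than 1. Moreover, each of the following is a step of length exactly 1:

- setting a nonzero $w_i$ to zero;
- moving from $y^t$ to $y^{t+1}$, if $\xi=-1$ and $t<M$;
- moving from $y^t$ to $y^{t-1}$, if $\xi=1$ and $t>0$.

Start at $x^0=(y^0,\mathbf 1,0)$, where $\xi=-1$. GRock may sweep from $y^0$ to $y^M$ and then zero the first group, which raises $\xi$ to $1$. It may then sweep back and zero the second group, which returns $\xi$ to $-1$. Repeat this round $\lfloor J/2\rfloor$ times with successive groups. This takes at least $2M\lfloor J/2\rfloor\ge cn^2/\log n$ iterations.

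Throughout these iterations, the last $2\lceil J/2\rceil$ groups are untouched. Zeroing them all would leave $\xi$ unchanged and lower $F$ by at least $nqJ\ge n^2/5$. This proves the error bound.

**The level set.** Let $F(x)\le F(x^0)$, and put $s=(\mathbf 1^Tx-n)_+$. Convexity of $\varphi_0$ and the bounds on $e$ at $x^0$ give

$$\tfrac n2\|x^-\|_1+\tfrac18s^2\le\|x^+\|_1+\tfrac32n^2\le n+s+\|x^-\|_1+\tfrac32n^2.$$

Hence $s$, $\|x^-\|_1$ and $\|x\|_1$ are $O(n)$. In particular, a solution exists and the diameter bound holds. ∎

### F. Proof of Corollary V.1

For the upper bound, use (10) with $\rho_1=1$ and $\nu=n$. Since $1+u\le n(1+u/n)$ and $\lambda\le D$,

$$n^2\log_2(1+\lambda^2/\varepsilon)\le n^2\log_2n+2\lambda nD/\varepsilon.$$

For the lower bound, Theorem IV.2 gives $T\ge cn^2/\log n$. Let $K=(D^2+\lambda nD)/\varepsilon$. If $K$ exceeds a sufficiently large constant multiple of $n$, Theorem IV.1(a) with $C=D/\sqrt n$ gives $T\ge cK$. Otherwise $K$ is dominated by $n^2/\log n$. ∎
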